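\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PI}{\mathcal{P}_{\mathrm{I}}}
\newcommand{\PC}{\mathcal{P}_{\mathrm{CI}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Assumption}{Assumption}[section]

\title{Censored regression with a non-vanishing proportion of outliers:\\ minimax rates under an unknown error distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the slopes of a right-censored linear model in which a proportion $\eps$ of the responses is shifted by arbitrary amounts. The shifts may depend on the covariates. The error is independent of both, and nothing is known about its distribution except that its absolute value exceeds $q_k$ with probability at most $e^{-k}$. Under independent censoring and for $\eps$ below a constant, we prove that the minimax rate is $n^{-1/2}+\eps/\sum_{k\le L_n}q_k^{-1}$, where $L_n$ is an explicit measure of how far into the tail the sample can be followed. A two-step estimator attains this rate without knowledge of $\eps$. For continuous covariates and any fixed $\eps\in(0,1/2)$, uniformly consistent estimation is possible if and only if Carleman's condition $\sum_k q_k^{-1}=\infty$ holds and the follow-up is unbounded. Finally, if censoring is only independent conditionally on continuous covariates, then the minimax rate is $n^{-1/2}+\eps$, however light the tails and the censoring may be.
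\end{abstract}

\section{Introduction}

This paper is about the censored linear model with outliers of Beyhum and Van Keilegom \cite{BVK}. A response $T_i$, typically a log-duration, is linked to covariates $X_i\in\R^p$, with $p$ fixed, by
\begin{equation}\label{model}
T_i=X_i^\top\beta+\alpha_i+\xi_i,\qquad i=1,\dots,n.
\end{equation}
Here $\xi_i$ is the error, and unit $i$ is an outlier when $\alpha_i\neq0$, which has probability at most $\eps$. One observes $X_i$, $Y_i=\min(T_i,C_i)$ and $\delta_i=\one\{T_i\le C_i\}$, where $C_i$ is a censoring time. In \cite{BVK}, $\beta$ is estimated without a parametric model for $\xi_i$, in a regime where $\eps$ tends to zero polynomially fast. However, a mechanism that spoils one record in a hundred does not stop doing so when more records are collected. We ask whether $\beta$ can still be recovered in that case, how fast, and what part is played by censoring.

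We answer these questions for the semiparametric accelerated failure time model. That is, $\xi_i$ is independent of $(X_i,\alpha_i)$, its distribution is unknown, and it absorbs the intercept. Independence is stronger than the orthogonality condition of \cite{BVK}, although it holds in the simulations of that paper. Some such restriction is needed. If $\alpha_i$ may depend on $\xi_i$, then \eqref{model} contains Huber's contamination model for the responses, where an error of order $\eps$ is unavoidable with bounded covariates.

Suppose that $\P(|\xi_i|>q_k)\le e^{-k}$ for all $k$, and that $C_i$ is independent of the other variables with $\P(C_i>t)\ge g(t)$. Our main result is that the minimax rate is
\begin{equation}\label{rate}
r_n(\eps)=\frac1{\sqrt n}+\frac{\eps}{\Phi(L_n)},\qquad
\Phi(L)=\sum_{k=1}^L\frac1{q_k},\qquad
L_n=\min\{L\ge1:\ n\eps^2e^{-L}g(q_L)\le1\}.
\end{equation}
Roughly, $q_{L_n}$ is the time at which the number at risk falls to $\eps^{-2}$, under the heaviest tails and censoring allowed. The sum $\Phi$ is a partial sum of Carleman's series from the moment problem, written with quantiles. Thus the bias due to a fixed proportion of outliers can be removed without any knowledge of the shape of the error distribution. No symmetry, smoothness or lower bound on its characteristic function is assumed.

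Censoring acts on this phenomenon in three ways. First, it can slow the rate. For sub-Gaussian errors the second term of \eqref{rate} is of order $\eps/\sqrt{\log(n\eps^2)}$ without censoring, and $\eps/\log\log(n\eps^2)$ when the duration is censored at an exponential time. Second, bounded follow-up destroys identification, however small the hidden part of the error distribution is. Third, if the censoring distribution may depend freely on continuous covariates, the factor $\Phi(L_n)$ is lost entirely, even when almost no unit is censored.\\

\noindent\textbf{Related literature.} Robust estimators for censored regression include \cite{Heller,LMY,SBY}. These works control the influence function or the breakdown point, which limits the effect of contamination but does not make it vanish. Without censoring, penalized estimators of \eqref{model} are studied in \cite{DT,SheOwen}, and their known error bounds are at best linear in $\eps$.

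The closest work concerns an uncensored location parameter with mean-shift outliers. Estimating it from high frequencies of the characteristic function is an idea of Jin and Cai \cite{CaiJin,JinCai}. For Gaussian errors, Kotekal and Gao \cite{KG} obtain the minimax rate, which is $n^{-1/2}+\eps/\sqrt{\log(e+n\eps^2)}$ when $\eps\le1/4$. General error distributions are treated in \cite{DIKL,KKLZ}, and \cite{DIKL} shows that consistency fails for band-limited ones. These methods use the characteristic function of the error, so they require its distribution to be known, at least up to scale. They also need the whole distribution of the response, which censoring may hide. In regression, \cite{DGKPX} obtains consistency for fixed $\eps$ by exploiting unbounded covariates, whereas ours are bounded. Finite mixtures of regression lines with an unknown common error distribution are studied in \cite{HY}; our outliers need not lie on any line. To our knowledge, no minimax rate was available for \eqref{model} with an unknown independent error distribution, or with censoring.

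Our lower bound shares with \cite{CaiJin,DIKL,KG} the device of using outliers to cancel a shift at low frequencies. The new step is to cancel the remainder \emph{exactly} on a half-line, by means of a small part of the error distribution placed beyond the follow-up. The Fourier lemmas are quantitative forms of classical arguments from the theory of quasi-analyticity; see \cite{Koosis}. The result on covariate-dependent censoring draws on ideas of Tsiatis \cite{Tsiatis} and of Robins and Ritov \cite{RR}.\\

\noindent\textbf{Outline.} Section \ref{sec.est} contains the estimator, the assumptions and the theorems. Section \ref{sec.comp} comments on computation and on what remains open. The proofs are in the Appendix.\\

\noindent\textbf{Notation.} The Euclidean norm is $|\cdot|$ and the norm of $L^r(\R)$ is $\|\cdot\|_r$. We write $U_\ell$ for the uniform density on $[-\ell,\ell]$, $\Dir_a$ for the unit mass at $a$, and $\sinc y=(\sin y)/y$. The Fourier transform is $\mathcal Ff(t)=\int e^{ity}f(y)\,dy$, and $\varphi$ is the characteristic function of $\xi$. The positive constants $c,c_1,B,B_1,\dots$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$ and on the quantities $\sigma,(q_k),g$ below, unless stated otherwise.

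\section{Estimation results}\label{sec.est}

\subsection{Probabilistic framework}

For each $n\ge2$, the vectors $(X_i,\alpha_i,\xi_i,C_i)$ are independent copies of $(X,\alpha,\xi,C)$. We allow $C=+\infty$, so that uncensored data are covered. The distribution $P_X$ of $X$ is fixed, with mean $\mu$ and covariance matrix $\Sigma$. All other features of the joint distribution may vary with $n$, since our bounds are uniform. The statistician knows a lower bound $\sigma^2>0$ on the eigenvalues of $\Sigma$, the tail bounds $(q_k)$, and a lower bound $g$ on the survival function of $C$.

\subsection{Main estimator}\label{sec.main}

The first step is Gehan's rank estimator \cite{FR}:
\[
\widehat\beta\in\argmin_{|b|\le1}|G_n(b)|,\qquad
G_n(b)=\frac1{n(n-1)}\sum_{i\ne j}\delta_i(X_i-X_j)\one\{Y_i-X_i^\top b<Y_j-X_j^\top b\}.
\]
Its error is of order $n^{-1/2}+\eps$. The second step rests on the following remark. A slope error $\Delta$ turns the phase of the residuals at frequency $t$ by $tX^\top\Delta$, whereas the outliers turn it on average by $O(\eps)$, whatever $t$ is. So a frequency $t$ at which the error distribution leaves a visible trace gives precision $\eps/t$. We look for such a trace in a window that lies within the follow-up, and we double $t$ for as long as one is found.

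We use the Kaplan--Meier weights of \cite{Stute}, in the inverse probability form of \cite{SD}:
\[
w_i=\frac{\delta_i}{n}\prod_{j:\ \delta_j=0,\ Y_j<Y_i}\Big(1-\frac1{\#\{k:Y_k\ge Y_j\}}\Big)^{-1}.
\]
They satisfy $\sum_iw_i\le1$. Let $\bar X$ and $\widehat\Sigma$ be the empirical mean and covariance matrix of the covariates, and let $H=\lceil160/\sigma^2\rceil$. For $t\ge1$ and an integer $M\ge1$, define the window
\[
\chi_{t,M}=\one_{[-\ell,\ell]}*U_\ell^{*M},\qquad \ell=H/t .
\]
For a current value $b$ and $a\in\R$, put
\[
\psi_a(y)=e^{ity}\chi_{t,M}(y-a),\quad
m_0(a)=\sum_{j=1}^nw_j\psi_a(Y_j-X_j^\top b),\quad
m_1(a)=\sum_{j=1}^nw_j(X_j-\bar X)\psi_a(Y_j-X_j^\top b).
\]
Fix an integer level $L\ge1$ and let $\tau_L=4q_{L+2}$. Call $M$ \emph{admissible} at frequency $t$ if $M\le L$ and $(M+1)H/t\le\tau_L/4$. Start from $b=\widehat\beta$ and $t=1$, and repeat the following pass.
\begin{enumerate}
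\item Find the smallest admissible $M$ such that $\max_{|a|\le\tau_L/2}|m_0(a)|\ge e^{-M}$, and let $\widehat a$ be the smallest maximizer. If there is no such $M$, or if $t>n$, stop.
\item Replace $b$ by the projection on the unit ball of $b+t^{-1}\widehat\Sigma^{-1}\operatorname{Im}\{m_1(\widehat a)/m_0(\widehat a)\}$, and then replace $t$ by $2t$.
\end{enumerate}
A pseudo-inverse is used if $\widehat\Sigma$ is singular. Let $\widetilde\beta_L$ be the final value of $b$.

The levels are combined in the spirit of Lepski's method \cite{Lepski}. Put $s_L=e^{2L}/\sqrt{ng(\tau_L)}$ and $\bar\beta_0=\widehat\beta$. For $L=1,2,\dots$, as long as $s_L\le1$, let $\bar\beta_L$ be the projection of $\bar\beta_{L-1}$ on the ball with centre $\widetilde\beta_L$ and radius $s_L$. Our estimator $\bar\beta$ is the last term of this sequence. It lies in the unit ball and does not depend on $\eps$.

\subsection{Assumptions}

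The first assumption concerns the two envelopes and is in force throughout.

\begin{Assumption}\label{A.env}
(i) We have $1\le q_1\le q_2\le\cdots$, and there is an integer $A\ge2$ such that $q_{2k}\le Aq_k$ and $q_{Ak}\ge2q_k$ for all $k$.
(ii) The function $g:\R\to[0,1]$ is continuous and nonincreasing, with $g(-\infty)=1$ and $g(q_1+3)>0$.
\end{Assumption}

Part (i) covers all tails of the form $\exp(-|y|^\gamma)$, $\gamma>0$, with or without logarithmic factors in the exponent. We shall often use its consequences
\begin{equation}\label{Phi}
q_k\lesssim k^{B},\qquad L/q_L\le\Phi(L)\le L,\qquad\Phi(mL)\le m\Phi(L)\quad(m=1,2,\dots).
\end{equation}
Part (ii) allows the follow-up to be bounded. The next assumption describes the regression model.

\begin{Assumption}\label{A.mod}
(i) $|\beta|\le1$, $|X|\le1$, and the eigenvalues of $\Sigma$ are at least $\sigma^2$.
(ii) $\xi$ is independent of $(X,\alpha)$, and $\P(|\xi|>q_k)\le e^{-k}$ for all $k\ge1$.
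(iii) $\P(\alpha\ne0)\le\eps$.
\end{Assumption}

Other bounds on $X$ and $\beta$ reduce to these by rescaling. The covariates may be discrete, and $\xi$ need not have a density. Both the occurrence and the size of an outlier may depend on $X$ in any way. For the censoring time we use the independence condition of \cite{BVK}.

\begin{Assumption}\label{A.cens}
$C$ is independent of $(X,\alpha,\xi)$. Its survival function $S$ is continuous and satisfies $S\ge g$.
\end{Assumption}

Let $\PI(\eps)$ be the set of models satisfying Assumptions \ref{A.mod} and \ref{A.cens}. Two examples show the size of the gain $\Phi(L_n)$ in \eqref{rate}. In both, $\ell_n=\log(n\eps^2)$ is large.\\

\noindent\textbf{Example 1.} Let $q_k\asymp k^{1/\gamma}$ and $g(t)=\exp(-t^\nu)$ for large $t$. Then $L_n\asymp\ell_n^{\min(1,\gamma/\nu)}$. Hence $\Phi(L_n)$ is of order $\ell_n^{(\gamma-1)/\max(\gamma,\nu)}$ if $\gamma>1$, of order $\log\ell_n$ if $\gamma=1$, and bounded if $\gamma<1$.\\

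\noindent\textbf{Example 2.} Let $T$ be a log-duration, and let the duration be censored at an exponential time, so that $g(t)=\exp(-e^t)$. For sub-Gaussian errors, $q_k\asymp\sqrt k$, we get $\Phi(L_n)\asymp\log\ell_n$. For sub-exponential errors, $q_k\asymp k$, we get $\Phi(L_n)\asymp\log\log\ell_n$. The latter class contains the errors of the Weibull, log-logistic and gamma models.

\subsection{Convergence results}

The first two theorems show that \eqref{rate} is the minimax rate. Infima are over all estimators $\check\beta$.

\begin{Theorem}\label{T.up}
There is $\eps_0>0$ with the following property. For every $\eta\in(0,1)$ there is $B_\eta<\infty$ such that, for all $n\ge2$ and $\eps\in[0,\eps_0]$,
\[
\sup_{\PI(\eps)}\P\big(|\bar\beta-\beta|>B_\eta\,r_n(\eps)\big)\le\eta .
\]
\end{Theorem}

\begin{Theorem}\label{T.low}
There is $c>0$ such that, for all $n\ge2$ and $\eps\in[0,1/2]$,
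\[
\inf_{\check\beta}\sup_{\PI(\eps)}\P\big(|\check\beta-\beta|\ge c\,r_n(\eps)\big)\ge\frac14 .
\]
Moreover, if $g(q_L)=0$, then two models in $\PI(\eps)$ give the same distribution of $(X,Y,\delta)$ and have slopes at distance at least $c\,\eps/\Phi(L)$.
\end{Theorem}

Take $\gamma=2$ and $\nu\le2$ in Example 1. The rate is then the one found in \cite{KG} for an uncensored location model with Gaussian errors, although our error distribution is unknown and our data are censored. The last assertion of Theorem \ref{T.low} shows how much the far tail matters. For sub-Gaussian errors, ending the follow-up at $q_L$ hides an exponentially small part of the error distribution, but leaves an ambiguity of order $\eps/\sqrt L$.

For continuous covariates, consistency can be settled for every $\eps<1/2$. This range is maximal, as an equal mixture of two regression lines shows.

\begin{Theorem}\label{T.iff}
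Let $P_X$ have a density and fix $\eps\in(0,1/2)$. There is an estimator of $\beta$ that is consistent uniformly over $\PI(\eps)$ if and only if
\[
\sum_{k\ge1}\frac1{q_k}=\infty\qquad\text{and}\qquad g(t)>0\ \text{ for all }t\in\R .
\]
\end{Theorem}

The second condition is a price for not knowing the error distribution. If $\xi$ were known to be Gaussian, the density of $T$ given $X$ would be analytic, and its restriction to any half-line would determine it.

\subsection{Censoring that depends on the covariates}

In survival analysis, Assumption \ref{A.cens} is often weakened to conditional independence. Let $\PC(\eps)\supset\PI(\eps)$ be the set of models satisfying Assumption \ref{A.mod} in which $C$ is independent of $(\alpha,\xi)$ given $X$, and $t\mapsto\P(C>t\mid X)$ is continuous and at least $g$. In the presence of outliers, this weakening changes the answer.

\begin{Theorem}\label{T.cond}
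Suppose that $P_X$ has no atoms and that $g$ is not identically $1$. For all $n\ge2$ and $\eps\in[0,1/2]$,
\[
\sup_{\PC(\eps)}\E|\widehat\beta-\beta|\le B\,(n^{-1/2}+\eps),\qquad
\inf_{\check\beta}\sup_{\PC(\eps)}\P\big(|\check\beta-\beta|\ge c\,(n^{-1/2}+\eps)\big)\ge\frac14 .
\]
\end{Theorem}

Thus Gehan's estimator is rate optimal in $\PC(\eps)$, and no estimator is uniformly consistent there for fixed $\eps>0$. This holds even if the errors are sub-Gaussian and every unit has $C=\infty$ with probability at least $0.99$.

\section{Computation and limitations}\label{sec.comp}

The second step uses at most $\log n$ levels, with at most $1+\log_2n$ updates each. An update requires at most $L$ maximizations over a single real variable and the solution of one linear system. The constants in our proofs are very large, and we have run no simulations. The results describe what the data can reveal, and we make no claim about the performance of $\bar\beta$ at moderate sample sizes. For $\eps$ between $\eps_0$ and $1/2$ we characterize consistency, but we do not determine the rate.

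\appendix

\section{Some results on the Kaplan--Meier weights}

In this section Assumption \ref{A.cens} holds, $S(\tau)>0$, and $w_i^0=\delta_i/(nS(Y_i))$. The bounds are valid for any distribution of $(X,T)$.

\begin{Lemma}\label{L.w}
We have $\E\sum_{i:\,Y_i<\tau}|w_i-w_i^0|\le12/\sqrt{nS(\tau)}$.
\end{Lemma}

\begin{proof}
Replace each $T_i$ by $\min(T_i,\tau)$. This does not change the weights with $Y_i<\tau$. Let $F$ be the new distribution of $T$. Since $\sum w_i\le1=\E\sum w_i^0$, we have $\E\sum|w_i-w_i^0|\le2n\,\E(w_1^0-w_1)_+$. Given $T_1=t$ and $\delta_1=1$, the ratio $w_1/w_1^0$ equals
\[
Z_t=S(t)\prod_{j\ge2:\ \delta_j=0,\ Y_j<t}\Big(1+\frac1{R(Y_j)}\Big),\qquad R(s)=\#\{j\ge2:Y_j\ge s\}.
\]
Hence $\E\sum|w_i-w_i^0|\le2\int\E(1-Z_t)_+\,dF(t)$.

The process counting the censored units $j\ge2$ has compensator $\int R\,d\Lambda$, where $\Lambda=-\log S$. For $a\in\{1,1/2\}$, the bounded process $Z^a$ therefore has drift
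\[
Z^a\big[R\{(1+1/R)^a-1\}-a\big]\,d\Lambda,
\]
where the first term in the bracket is read as $0$ if $R=0$. For $a=1$ the bracket is nonpositive, so $\E Z_t\le1$. For $a=1/2$ it equals $\sqrt{R(R+1)}-R-1/2\ge-1/(2(R+1))$. The variable $R(s)$ is binomial with parameters $n-1$ and $\pi_s=\P(T\ge s)S(s)$, so that
\[
\E(R(s)+1)^{-2}\le2\,\E\frac1{(R(s)+1)(R(s)+2)}\le\frac2{(n\pi_s)^2}.
\]
By the Cauchy--Schwarz inequality and $\int_{-\infty}^td\Lambda/S\le1/S(t)$,
\[
\E(1-\sqrt{Z_t})^2\le2(1-\E\sqrt{Z_t})\le\int_{-\infty}^t\frac{\sqrt2}{n\pi_s}\,d\Lambda(s)\le\frac{\sqrt2}{n\P(T\ge t)S(\tau)}.
\]
To conclude, use $(1-Z)_+\le2|1-\sqrt Z|$ and $\int\P(T\ge t)^{-1/2}dF(t)\le2$.
\end{proof}

We shall use the following maximal inequality \cite[Theorems 2.6.7 and 2.14.1]{VW}. Over a VC class of functions, the expected supremum of the deviations of the empirical means from the true means is at most $n^{-1/2}$ times the $L^2$ norm of the envelope, times a constant depending only on the VC index. Set $X_{i0}=1$ and
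\[
D(\tau)=\max_{0\le k\le p}\ \sup_{a,b}\Big|\sum_iw_iX_{ik}\one\{Y_i-X_i^\top b\le a,\,Y_i<\tau\}-\E\big[X_{1k}\one\{T_1-X_1^\top b\le a,\,T_1<\tau\}\big]\Big|.
\]

\begin{Lemma}\label{L.D}
We have $\E D(\tau)\lesssim1/\sqrt{nS(\tau)}$. If $\psi$ is absolutely continuous with compact support in $(-\infty,\tau-1]$, then for all $|b|\le1$ and $0\le k\le p$,
\[
\Big|\sum_iw_iX_{ik}\psi(Y_i-X_i^\top b)-\E[X_{1k}\psi(T_1-X_1^\top b)]\Big|\le\|\psi'\|_1D(\tau).
\]
\end{Lemma}

\begin{proof}
By Lemma \ref{L.w} we may replace $w_i$ by $w_i^0$ in $D(\tau)$. This gives unbiased empirical means over a VC class whose envelope $\delta\one\{Y<\tau\}/S(Y)$ has second moment at most $1/S(\tau)$. For the second claim, write $\psi(y)=-\int\one\{y\le a\}\psi'(a)\,da$, and note that $\psi(y-x^\top b)=0$ when $y\ge\tau$ and $|x|\le1$.
\end{proof}

\section{Some results on characteristic functions}

\subsection{Every error distribution in the class leaves a trace}

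For $t\ge1$ and $M\ge1$, let
\[
v(a)=\E\big[e^{it\xi}\chi_{t,M}(\xi-a)\big],\qquad V_{t,M}=\sup_{a\in\R}|v(a)|.
\]
The window $\chi=\chi_{t,M}$ is even, takes values in $[0,1]$, vanishes outside $[-(M+1)\ell,(M+1)\ell]$, and satisfies
\begin{equation}\label{chi}
\|\chi\|_1=2\ell,\qquad\|\chi'\|_1\le2,\qquad\|\chi^{(M)}\|_\infty\le\ell^{-M},\qquad\mathcal F\chi(s)=2\ell\sinc^{M+1}(\ell s).
\end{equation}

\begin{Lemma}\label{L.trace}
There is $B_0$ such that, under Assumption \ref{A.mod}(ii), if $t\ge1$ and $\Phi(M)\ge B_0t$, then
\[
\max_{|s-t|\le t/H}|\varphi(s)|>e^{-M/2}\qquad\text{and}\qquad V_{t,M}\ge2e^{-M}.
\]
\end{Lemma}

\begin{proof}
\emph{Step 1: propagation of smallness.} Let $\omega_0>0$ be the minimum over $[-1,0]$ of the harmonic measure of $[0,1]$ in the slit disc $\{|z|<2\}\setminus[0,1]$, and fix an integer $Q\ge4/\omega_0$. Let $k\ge2Q$ and $r\le k/(Qq_k)$. We claim that
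\begin{equation}\label{prop}
|\varphi|\le e^{-k}\text{ on }[x,x+r]\quad\Longrightarrow\quad|\varphi|\le e^{-k/Q}\text{ on }[x-r,x].
\end{equation}
The entire function $\varphi_k(z)=\E[e^{iz\xi}\one\{|\xi|\le q_k\}]$ is within $e^{-k}$ of $\varphi$ on $\R$. It is therefore bounded by $2e^{-k}$ on $[x,x+r]$, and it is bounded by $e^{2rq_k}$ on $\{|z-x|\le2r\}$. The maximum principle for the subharmonic function $\log|\varphi_k|$ gives $|\varphi_k|\le2e^{-\omega_0k+2rq_k}\le2e^{-2k/Q}$ on $[x-r,x]$. There, $|\varphi|\le3e^{-2k/Q}\le e^{-k/Q}$.

\emph{Step 2: the first inequality.} Suppose that $|\varphi|\le e^{-M/2}$ on $[t-t/H,t+t/H]$. We show that $\Phi(M)\le4Q^{H+2}t$. We may assume $M\ge2Q^{H+1}$. Let $J$ be the largest integer with $Q^J\le M/2$, and put
\[
a_j=Q^{j-1}/q_{Q^j},\qquad r_j=\min(a_j,t/H).
\]
Apply \eqref{prop} with $k=Q^j$ and $r=r_j$, for $j=J,J-1,\dots,2$, each time at the left end of the interval obtained so far. This gives $|\varphi|<1$ on $[t-\sum_{j=2}^Jr_j,t]$. As $\varphi(0)=1$, we get $\sum_{j=2}^Jr_j<t$.

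In particular, fewer than $H$ of these indices satisfy $a_j\ge t/H$. Since $a_{j-1}\ge a_j/Q$, every $j$ with $H+1\le j\le J$ has $a_j\le Q^Ht/H$, and so $a_j\le Q^Hr_j$. Grouping the terms of $\Phi$ between powers of $Q$, we obtain
\[
\Phi(M)\le2\Phi(Q^{J+1})\le2Q^{H+1}+2Q^2\sum_{j=H+1}^Ja_j\le4Q^{H+2}t .
\]
So the first inequality holds if $B_0>4Q^{H+2}$.

\emph{Step 3: the second inequality.} We have $\mathcal Fv(s)=\varphi(t+s)\mathcal F\chi(s)$, and $\sinc y\ge e^{-1/5}$ for $|y|\le1$. Step 2 thus gives $\|v\|_1\ge2\ell e^{-M/2-(M+1)/5}$. When $|a|>q_M+(M+1)\ell$, only the event $|\xi|>q_M$ contributes to $v(a)$. Hence $\|v\|_1\le2(q_M+(M+1)\ell)V_{t,M}+2\ell e^{-M}$, and
\[
V_{t,M}\ge\frac{e^{-7M/10-1/5}-e^{-M}}{tq_M+M+1}.
\]
By \eqref{Phi}, $M\ge B_0t$ and the denominator is at most polynomial in $M$. The right side therefore exceeds $2e^{-M}$ if $B_0$ is large enough.
\end{proof}

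\subsection{A least favourable error distribution}

The next lemma gives a density that is exactly reproduced, on the half-line $(-\infty,4q_L]$, by convolution with a kernel of resolution $1/\Phi(L)$.

\begin{Lemma}\label{L.hard}
There is $L_0$ such that the following holds for all $L\ge L_0$, with $u=q_L$ and $M=A^5L$. There exist a smooth probability density $f$ and a real, integrable, absolutely continuous function $\lambda$ such that:
\begin{enumerate}
\item[(i)] $f$ satisfies the tail bounds of Assumption \ref{A.mod}(ii) and vanishes outside $[-22u,22u]$; moreover $\|f'\|_\infty\lesssim1$ and $f\ge e^{-3M}$ on $[2u,14u]$;
\item[(ii)] $\|\lambda'\|_1\lesssim\Phi(L)$;
\item[(iii)] $h=f-f*\lambda$ vanishes outside $[4u,12u]$, and $\|h'\|_\infty+\|h''\|_\infty\le e^{-10M}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $N=60M$, $\Gamma=60eA^5q_1$ and $K=\Gamma\Phi(M)$. By \eqref{Phi} and Assumption \ref{A.env}, we have $1\le K\lesssim\Phi(L)$, $Ku\ge\Gamma L\ge eN$ and $q_M\ge32u$. Both $K$ and $u$ are at most polynomial in $M$, so that we may absorb their powers in factors $e^{o(M)}$.

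The cutoff $\zeta=\one_{[-2u,2u]}*U_{u/N}^{*N}$ equals $1$ on $[-u,u]$ and vanishes outside $[-3u,3u]$. It satisfies $0\le\zeta\le1$, $\|\zeta'\|_1\le2$ and
\begin{equation}\label{zeta}
|\mathcal F\zeta(s)|\le\frac2{|s|}\Big(\frac N{u|s|}\Big)^N\le2e^{-N}\frac{K^2}{|s|^3}\qquad(|s|\ge K).
\end{equation}

\emph{Step 1: an almost band-limited density.} Put
\[
b(y)=\sinc^2(Ky)\prod_{k=1}^M\sinc^2(\Gamma y/q_k).
\]
Its Fourier transform is nonnegative, is supported in $[-4K,4K]$, and has integral $2\pi b(0)=2\pi$. Thus $\|b'\|_\infty\le4K$ and $\int b\zeta\ge1/(8K)$. Let $f_1=b\zeta/\int b\zeta$. If $k\le M$ and $|y|>q_k/2$, each of the first $k$ factors of the product is at most $4/\Gamma^2$. Since $\int\sinc^2(Ky)\,dy=\pi/K$,
\begin{equation}\label{tail}
\int_{|y|>q_k/2}f_1\le8\pi(4/\Gamma^2)^k\le e^{-k}/2 .
\end{equation}
Let $f_0=(1-e^{-2M})f_1+e^{-2M}f_1*U_{18u}$. This even density is supported in $[-21u,21u]$ and is at least $e^{-2M}/(36u)$ on $[-15u,15u]$. Its transform is real, and by \eqref{zeta},
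\begin{equation}\label{f0}
|\mathcal Ff_0(t)|\le8K\sup_{|s|\ge|t|-4K}|\mathcal F\zeta(s)|\lesssim e^{-N}(K/|t|)^3\qquad(|t|\ge5K).
\end{equation}

\emph{Step 2: a distant atom removes the zeros of the transform.} Let $a=8u$ and $t_j=j\pi/a$ for $j\in\mathbb Z$. Only $e^{o(M)}$ of the points $t_j$ lie in $[-5K,5K]$, and \eqref{f0} applies to the others. So, for large $M$, there is $\eta\in[e^{-11M},2e^{-11M}]$ at distance at least $e^{-12M}$ from all the numbers $|\mathcal Ff_0(t_j)|$. Put
\[
z(t)=\mathcal Ff_0(t)+\eta e^{iat}.
\]
Then $|z(t_j)|\ge e^{-12M}$ and $\|z'\|_\infty\le3a$. If $|\sin at|\le e^{-13M}$, then $t$ is within $\pi e^{-13M}/(2a)$ of some $t_j$, and $|z(t)|\ge e^{-12M}-5e^{-13M}$. Otherwise $|z(t)|\ge|\operatorname{Im}z(t)|\ge\eta e^{-13M}$. Thus
\begin{equation}\label{z}
|z(t)|\ge e^{-24M}\qquad\text{for all }t\in\R.
\end{equation}
Fix a smooth density $\kappa$ supported in $[-1/2,1/2]$, and define
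\[
f=\kappa*(f_0+\eta\Dir_a)/(1+\eta).
\]
By \eqref{tail}, the mass of $f$ outside $[-q_k,q_k]$ is at most $e^{-k}/2+e^{-2M}+\eta\le e^{-k}$ for $k\le M$. For $k>M$ it is zero. The rest of (i) is immediate.

\emph{Step 3: the kernel.} Fix a real even Schwartz function $W$ with $0\le\mathcal FW\le1$ and $\mathcal FW=1$ on $[-6,6]$. The function $\lambda_0(y)=KW(Ky)\zeta(y)$ is supported in $[-3u,3u]$, with $\|\lambda_0\|_1\lesssim1$ and $\|\lambda_0'\|_1\lesssim K$. Since $\int\mathcal F\zeta=2\pi$, for $|t|\le5K$ we have
\[
|1-\mathcal F\lambda_0(t)|\le\int_{|s|>K}|\mathcal F\zeta(s)|\,ds\lesssim e^{-N}.
\]
Let $r=f_0-f_0*\lambda_0$. With \eqref{f0}, this gives $|\mathcal Fr(t)|\lesssim e^{-N}\min(1,K^3/|t|^3)$, so that $\|r\|_2+\|r'\|_2\le e^{-N+o(M)}$. As $r$ is supported in $[-24u,24u]$, Plancherel's theorem shows that $\mathcal Fr$ and $t\,\mathcal Fr$ have norm at most $e^{-N+o(M)}$ in the Sobolev space $W^{1,2}(\R)$. By \eqref{z}, division by $z$ multiplies this norm by at most $e^{48M+o(M)}$.

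The Cauchy--Schwarz inequality gives $\|k\|_1\lesssim\|\mathcal Fk\|_{W^{1,2}}$ for any function $k$. Since $N=60M$, it follows that $\mathcal Fr/z$ is the transform of a function $\lambda_1$ with $\|\lambda_1\|_1+\|\lambda_1'\|_1\le1$, for large $M$. This function is real by Hermitian symmetry. So $\lambda=\lambda_0+\lambda_1$ satisfies (ii). Finally,
\[
z\,(1-\mathcal F\lambda)=(z-\mathcal Ff_0)(1-\mathcal F\lambda_0)=\eta e^{iat}(1-\mathcal F\lambda_0),
\]
which means that $h=\frac{\eta}{1+\eta}(\kappa-\kappa*\lambda_0)(\cdot-a)$. This proves (iii).
\end{proof}

\section{Proofs}

\subsection{The first step}

Let $D_0=\sup_b|G_n(b)-\E G_n(b)|+|\bar X-\mu|+\|\widehat\Sigma-\Sigma\|_{\rm op}$. The statistic $G_n(b)$ is an average, over permutations, of means of $\lfloor n/2\rfloor$ independent terms. So the maximal inequality gives $\E D_0\lesssim n^{-1/2}$.

\begin{Lemma}\label{L.gehan}
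In every model of $\PC(\eps)$, we have $|\widehat\beta-\beta|\lesssim\eps+D_0$.
\end{Lemma}

\begin{proof}
Let $G(b)$ be the value that $\E G_n(b)$ takes when every $\alpha_i$ is replaced by $0$. Then $|\E G_n(b)-G(b)|\le4\eps$. For $|b|\le1$, put $u_i=X_i^\top(\beta-b)$ and $C_*=\min_{i=1,2}(C_i-X_i^\top b)$. The errors are independent of the pairs $(X_i,C_i)$, and ties with censoring times have probability zero. By symmetry, $G(b)=\frac12\E[(X_1-X_2)\Omega]$, where
\[
\Omega=\P_\xi\big(\xi_1+u_1<\min(\xi_2+u_2,C_*)\big)-\P_\xi\big(\xi_1+u_2<\min(\xi_2+u_1,C_*)\big)
\]
and $\P_\xi$ integrates over $(\xi_1,\xi_2)$ only. In particular $G(\beta)=0$.

Suppose that $d=u_2-u_1>0$, and note that $d\le4$. The second event is contained in the first. If $C_1,C_2>q_1+3$, their difference contains $\{|\xi_1-\xi_2|<d,\ |\xi_1|\le q_1\}$. Covering $[-q_1,q_1]$ by disjoint half-open intervals of length $d$ and using the Cauchy--Schwarz inequality, we see that this event has probability at least $(1-e^{-1})^2d/(2q_1+4)$. The case $d<0$ is symmetric. Therefore
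\[
(b-\beta)^\top G(b)=\tfrac12\E[(u_2-u_1)\Omega]\gtrsim g(q_1+3)^2\,\E(u_2-u_1)^2\gtrsim|b-\beta|^2 .
\]
As $|G_n(\widehat\beta)|\le|G_n(\beta)|$, we conclude that $|\widehat\beta-\beta|\lesssim|G(\widehat\beta)|\le2(4\eps+D_0)$.
\end{proof}

\subsection{The second step}

For a level $L\le n$ with $g(\tau_L)>0$, put $\rho_L=e^L(D(\tau_L)+D_0)$.

\begin{Lemma}\label{L.step}
There is $c_1>0$ such that, in every model of $\PI(\eps)$ and on the event $\eps+\rho_L\le c_1$,
\[
|\widetilde\beta_L-\beta|\lesssim(\eps+\rho_L)/\Phi(L).
\]
\end{Lemma}

\begin{proof}
Write $\rho=\rho_L$ and $\tau=\tau_L$. At the start of a pass, let $\Delta=\beta-b$ and $d=t|\Delta|$. We show by induction that
\begin{equation}\label{ind}
d\le B_2(\eps+\rho),
\end{equation}
where $B_2$ is large and $c_1$ is then chosen small. At $t=1$ this is Lemma \ref{L.gehan}.

\emph{Step 1: the two moments.} Let $M$ be admissible, $V=V_{t,M}$ and $Z=\alpha+X^\top\Delta$. For $|a|\le\tau/2$, the function $\psi_a$ vanishes beyond $3\tau/4\le\tau-1$, and $\|\psi_a'\|_1\le2H+2$ by \eqref{chi}. Lemma \ref{L.D} and the independence of $\xi$ and $(X,\alpha)$ give
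\begin{equation}\label{mom}
m_0(a)=\E[e^{itZ}v(a-Z)]+O(\rho e^{-L}),\qquad m_1(a)=\E[(X-\mu)e^{itZ}v(a-Z)]+O(\rho e^{-L}),
\end{equation}
where $b$ is held fixed in the expectations. In particular, if $M$ passes the test in the algorithm, then $V\ge e^{-M}/2$.

Assume from now on that $V\ge e^{-M}/2$. Kolmogorov's inequality \cite{Kolm} states that a bounded function on $\R$ whose derivative of order $M-1$ is Lipschitz satisfies $\|v'\|_\infty\le\frac\pi2\|v\|_\infty^{1-1/M}\|v^{(M)}\|_\infty^{1/M}$. It extends to complex functions by considering $\operatorname{Re}(e^{i\theta}v)$. By \eqref{chi}, $\|v^{(M)}\|_\infty\le\ell^{-M}$, and therefore
\begin{equation}\label{kol}
\|v'\|_\infty\le\pi e\,V/\ell\le9tV/H .
\end{equation}
Replacing $\alpha$ by $0$ changes the expectations in \eqref{mom} by at most $4\eps V$, whatever the size of the outliers. With \eqref{kol} and \eqref{ind}, we get for $|a|\le\tau/2$
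\begin{equation}\label{m0}
|m_0(a)-v(a)|\le B\,V(d+\eps+\rho)\le V/10 .
\end{equation}
For $|a|>\tau/2$ we have $|v(a)|\le\P(|\xi|>q_{L+2})\le e^{-L-2}\le V/2$. So the supremum $V$ is attained in $[-\tau/2,\tau/2]$, and
\begin{equation}\label{big}
\max_{|a|\le\tau/2}|m_0(a)|\ge9V/10 .
\end{equation}

\emph{Step 2: contraction.} We have $\E|X-\mu|\le1$ and $\E[(X-\mu)e^{itX^\top\Delta}]=it\Sigma\Delta+O(d^2)$. Thus \eqref{mom} and \eqref{kol} give
\[
|m_1(\widehat a)-i\,v(\widehat a)\,t\Sigma\Delta|\le9dV/H+O\big(V(d^2+\eps+\rho)\big).
\]
By \eqref{m0}, \eqref{big} and $\|\widehat\Sigma-\Sigma\|_{\rm op}\le\rho$,
\[
\big|m_1(\widehat a)/m_0(\widehat a)-it\widehat\Sigma\Delta\big|\le10d/H+O(d^2+\eps+\rho).
\]
Moreover $\|\widehat\Sigma^{-1}\|_{\rm op}\le2/\sigma^2$, and projection on the unit ball does not increase the distance to $\beta$. After $t$ is doubled, the new value of $d$ is therefore at most
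\[
\frac{40\,d}{\sigma^2H}+B_1(d^2+\eps+\rho)\le\frac d2+B_1(\eps+\rho),
\]
provided that $d\le1/(4B_1)$. The constant $B_1$ does not depend on $B_2$. So \eqref{ind} is preserved if $B_2\ge2B_1$ and $c_1$ is small.

\emph{Step 3: the final frequency.} Suppose that $\Phi(M)\ge B_0t$ for some $M$, and take the smallest such $M$. Then $M/q_M\le\Phi(M)\le(B_0+1)t$. Hence $(M+1)H/t\le2^jq_M\le q_{A^jM}$ for a constant integer $j$, and $M$ is admissible if $A^jM\le L$. In that case it passes the test, by Lemma \ref{L.trace} and \eqref{big}. Consequently the algorithm does not stop while $t\le n$ and $B_0t\le\Phi(\lfloor L/A^j\rfloor)$. Since $t\ge1$ and $\Phi(L)\le n$, \eqref{Phi} shows that the final frequency satisfies $t\gtrsim\Phi(L)$. The lemma now follows from \eqref{ind}.
\end{proof}

\subsection{Proof of Theorem \ref{T.up}}

Take $\eps_0=\min(c_1,1)/2$. We only consider levels with $s_L\le1$; these satisfy $L\le\log n$. By Lemma \ref{L.D}, $\E\rho_L\lesssim e^{-L}s_L$. So $\sqrt nD_0+\sum_Le^{L/2}\rho_L/s_L$ has bounded expectation. By Markov's inequality there is $z$, depending on $\eta$, such that with probability at least $1-\eta$,
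\[
D_0\le z/\sqrt n\qquad\text{and}\qquad\rho_L\le ze^{-L/2}s_L\ \text{ for all }L.
\]
We work on this event, and let constants depend on $\eta$.

For $L$ above a constant, $\rho_L/s_L$ is as small as we wish. For the finitely many other levels, $s_L\lesssim n^{-1/2}$. We may assume that $n$ is large, because $|\bar\beta-\beta|\le2$. Then Lemma \ref{L.step} applies at all levels and yields
\[
|\widetilde\beta_L-\beta|\le b_L+s_L/2,\qquad\text{where }b_L=B\big(n^{-1/2}+\eps/\Phi(L)\big).
\]
In particular $|\bar\beta_L-\beta|\le b_L+3s_L/2$. If $|\widetilde\beta_L-\beta|\le s_L$, the projection at level $L$ does not increase the distance to $\beta$. Otherwise $s_L\le2b_L$, and so $|\bar\beta_L-\beta|\le4b_L$. Since $b_L$ is nonincreasing, we obtain
\begin{equation}\label{lep}
|\bar\beta-\beta|\le\max(|\widehat\beta-\beta|,4b_1)\lesssim n^{-1/2}+\eps,\qquad|\bar\beta-\beta|\le4b_L+2s_L\quad\text{if }s_L\le1 .
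\end{equation}
If $L_n<4A^2$, the first bound suffices. Otherwise let $L=\lfloor L_n/(4A^2)\rfloor$. Then $L_n-1\ge3A^2L\ge12L$ and $\tau_L\le q_{A^2(L+2)}\le q_{L_n-1}$. By the definition of $L_n$, we have $n\eps^2g(\tau_L)>e^{12L}$, so that $s_L\le\eps e^{-4L}\le\min(1,\eps/\Phi(L))$. As $\Phi(L)\ge\Phi(L_n)/(8A^2)$, the second bound in \eqref{lep} gives the result.\qed

\subsection{Proof of Theorem \ref{T.low}}\label{sec.low}

We compare the slopes $0$ and $(\theta,0,\dots,0)^\top$. If the two samples are within total variation distance $1/2$, every estimator errs by at least $\theta/2$ with probability at least $1/4$ under one of the two models. We let $C$ have survival function $g$, and we treat the two terms of $r_n(\eps)$ separately.

For the term $n^{-1/2}$, take $\alpha=0$ and let $\xi$ have density $\cos^2(\pi y/2)$ on $[-1,1]$. The square root of this density is Lipschitz. So the squared Hellinger distance between the two models is $O(\theta^2)$ per observation, and $\theta=c/\sqrt n$ is allowed.

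For the second term, let $\eps>0$ and $L\ge L_0$, and take $f,\lambda,h,u,M$ from Lemma \ref{L.hard}. Let $\xi$ have density $f$, and put $\theta=c\,\eps/\Phi(L)\le1$. Given $X=x$, set
\[
d=\theta x_1,\qquad\nu=\lambda(\cdot-d)-\lambda,\qquad\pi_x=\int\nu_+=\int\nu_- .
\]
Then $\pi_x\le\theta\|\lambda'\|_1\le\eps/2$ if $c$ is small. Let the conditional distribution of $X^\top\beta+\alpha$ be
\[
\frac{\Dir_0+\nu_+}{1+\pi_x}\ \text{ in model 0},\qquad\frac{\Dir_d+\nu_-}{1+\pi_x}\ \text{ in model 1}.
\]
Both models belong to $\PI(\eps/2)$. The conditional densities $p_0$ and $p_1$ of $T$ satisfy
\[
(1+\pi_x)(p_1-p_0)=f(\cdot-d)-f-f*\nu=h(\cdot-d)-h .
\]
With $I=[3u,13u]$, Lemma \ref{L.hard} therefore gives
\begin{equation}\label{pp}
p_0=p_1\text{ outside }I,\qquad|p_1-p_0|+|p_1'-p_0'|\le\theta e^{-10M},\qquad\min(p_0,p_1)\ge e^{-3M}/2\text{ on }I .
\end{equation}
Condition on $(X,C)$. If $C\le u$, the distribution of $(Y,\delta)$ is the same in both models. Otherwise the Kullback--Leibler divergence is at most $\int_I(p_1-p_0)^2/p_0\le20u\,\theta^2e^{-17M}\le\theta^2e^{-L}$, after increasing $L_0$ if necessary. So the divergence between the two samples is at most
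\[
n\theta^2e^{-L}g(q_L).
\]
For $L=\max(L_n,L_0)$ this is at most $(\theta/\eps)^2\le(cq_1)^2\le1/2$, and $\Phi(L)\le L_0\Phi(L_n)$. Pinsker's inequality gives the first claim. If $g(q_L)=0$, the construction at level $\max(L,L_0)$ has divergence zero, which gives the second.\qed

\subsection{Proof of Theorem \ref{T.iff}}

If one of the two conditions fails, then $\Phi(L_n)$ is bounded, and Theorem \ref{T.low} excludes uniform consistency. Assume now that both hold.

Let $\mathcal K$ be the set of triples made of $\beta$, a distribution of $(X,\alpha)$ and a distribution of $\xi$ that satisfy Assumption \ref{A.mod}, where $\alpha$ is now allowed to take the values $\pm\infty$. This set is compact for weak convergence. Each triple defines a subprobability $P$, the distribution of $(X,T)$ restricted to finite $T$. The map from triples to $P$ is continuous for vague convergence.

\emph{Step 1: $P$ determines $\beta$.} Suppose that two triples, the second marked with stars, give the same $P$, and that $\beta^*\ne\beta$. Then $U=X^\top(\beta^*-\beta)$ has a density. Let $a_t(X)=\E[e^{it\alpha}\one\{|\alpha|<\infty\}\mid X]$ and $s(X)=1-2\P(\alpha\ne0\mid X)$, and define $a_t^*$ and $s^*$ likewise. We have $|a_t|\le1$, $\operatorname{Re}a_t\ge s$ and $\E s\ge1-2\eps$, and the same holds with stars. For each $t$,
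\[
\varphi(t)a_t(X)=\varphi^*(t)e^{itU}a_t^*(X)\qquad\text{almost surely.}
\]
By Lemma \ref{L.trace}, there are $t_j\to\infty$ with $\varphi(t_j)\ne0$. Put $\omega_j=|\varphi(t_j)|/(|\varphi(t_j)|+|\varphi^*(t_j)|)$. For suitable phases $\theta_j$ we have $\omega_ja_{t_j}=(1-\omega_j)e^{i(t_jU+\theta_j)}a^*_{t_j}$. Adding $(1-\omega_j)a^*_{t_j}$ to both sides and taking real parts gives
\[
\omega_js(X)+(1-\omega_j)s^*(X)\le\big|1+e^{i(t_jU+\theta_j)}\big| .
\]
Let $k\ge0$ be continuous and $2\pi$-periodic, with average $1$, and let it vanish wherever $|1+e^{iy}|>1/2-\eps$. Multiply the last inequality by $k(t_jU+\theta_j)$ and take expectations. For any bounded $\phi$, we have $\E[\phi(X)k(t_jU+\theta_j)]\to\E\phi(X)$, by the Riemann--Lebesgue lemma and uniform approximation of $k$ by trigonometric polynomials. In the limit we get $1-2\eps\le1/2-\eps$, a contradiction.

\emph{Step 2: the estimator.} By Step 1 and compactness, $\beta$ is a continuous function of $P$ on the image of $\mathcal K$. By Tietze's theorem, it extends to a continuous function $\Psi$ on the set of all subprobabilities on $\R^{p+1}$. This set is compact, and is metrized by the integrals of countably many continuous functions with compact support. In particular $\Psi$ is uniformly continuous. Since $g>0$, Lemma \ref{L.w} and Chebyshev's inequality show that the integral of each such function against $\widehat P=\sum_iw_i\Dir_{(X_i,Y_i)}$ converges in probability to its integral against $P$, uniformly over $\PI(\eps)$. Hence $\Psi(\widehat P)$ is uniformly consistent.\qed

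\subsection{Proof of Theorem \ref{T.cond}}

The upper bound is Lemma \ref{L.gehan}, and the term $n^{-1/2}$ of the lower bound follows from Theorem \ref{T.low}. For the term $\eps>0$, we use the construction of Section \ref{sec.low} with a large \emph{constant} $L$, so that $\theta\asymp\eps$.

\emph{Step 1: two indistinguishable models with a latent label.} Give each unit a label $Z\in\{0,1\}$, independent of $(X,\xi)$, with $\P(Z=1)=\eps/4$. Let $\gamma=\P(Z=1)/\P(Z=0)$. In model $j\in\{0,1\}$, units with $Z=0$ follow model $j$ of Section \ref{sec.low}. Their response has conditional density $p_j$ and survival function $P_j$. Units with $Z=1$ have $X^\top\beta+\alpha=40u$ in both models, so that $T\ge18u$.

Let $S$ equal $1$ to the left of $I$, decrease with slope $-e^{-M}$ on $I$, and stay constant to the right of $I$. Given $(X,Z)$, the censoring time is independent of $(\alpha,\xi)$. In model 0, its survival function is $S$ for both labels. In model 1, it is $S_Z$, where $S_0=S_1=S$ outside $I$ and
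\[
S_0=S\,\frac{p_0}{p_1},\qquad S_1=S+\frac{P_0S-P_1S_0}{\gamma}\qquad\text{on }I.
\]
Outside $I$ and at its endpoints, $p_0=p_1$ and $P_0=P_1$. So $S_0$ and $S_1$ are continuous. By \eqref{pp} and $\|p_1'\|_\infty\lesssim1$, we have $|S_0'-S'|\lesssim\theta e^{-4M}$ on $I$. Also $(P_0S-P_1S_0)'=(P_0-P_1)S'-P_1(S_0'-S')$ and $\theta\lesssim\gamma$, so that $|S_1'-S'|\lesssim e^{-4M}$. The constants here do not depend on $L$. For large $L$, the functions $S_0$ and $S_1$ are thus nonincreasing.

All three survival functions equal $1$ up to $3u$ and are at least $1-10ue^{-M}$. Pick $t_0$ with $g(t_0)<1$, and take $L$ so large that $3u\ge t_0$ and $1-10ue^{-M}\ge g(t_0)$. Then all three are at least $g$.

On $I$, no unit with $Z=1$ has an event, and by construction
\[
p_0S=p_1S_0,\qquad P_0S+\gamma S=P_1S_0+\gamma S_1 .
\]
Given $X$, the density of the uncensored times and the survival function of $Y$ therefore agree in the two models on $I$. They also agree outside $I$. Hence $(X,Y,\delta)$ has the same distribution in both models.

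\emph{Step 2: hiding the label in the covariates.} Since $P_X$ has no atoms, we can split its support into $m$ cells of probability $1/m$. Give the cells independent labels distributed as $Z$, and let each unit inherit the label of its cell. For a fixed labelling, $Z$ is a function of $X$, so $C$ is independent of $(\alpha,\xi)$ given $X$. The two resulting models belong to $\PC(\eps)$ if at most a fraction $\eps/2$ of the cells have label $1$. This event has probability tending to one as $m\to\infty$.

The $n$ units fall in distinct cells with probability at least $1-n^2/m$, and in that case their labels are independent. Therefore, after averaging over the labellings, each sample is within total variation distance $n^2/m$ of the common distribution of Step 1. Letting $m\to\infty$, we see that for every estimator the supremum over $\PC(\eps)$ of the probability of an error of at least $\theta/2$ is at least $1/2$.\qed

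\begin{thebibliography}{99}
\bibitem{BVK} J. Beyhum and I. Van Keilegom. Robust censored regression with $\ell_1$-norm regularization. arXiv:2110.01923, 2021.
\bibitem{CaiJin} T. T. Cai and J. Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38, 2010.
\bibitem{DT} A. Dalalyan and P. Thompson. Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator. \emph{NeurIPS}, 2019.
\bibitem{DGKPX} I. Diakonikolas, C. Gao, D. M. Kane, A. Pensia and D. Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
\bibitem{DIKL} I. Diakonikolas, G. Iakovidis, D. M. Kane and S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.
\bibitem{FR} M. Fygenson and Y. Ritov. Monotone estimating equations for censored data. \emph{Ann. Statist.} 22, 1994.
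\bibitem{Heller} G. Heller. Smoothed rank regression with censored data. \emph{J. Amer. Statist. Assoc.} 102, 2007.
\bibitem{HY} D. R. Hunter and D. S. Young. Semiparametric mixtures of regressions. \emph{J. Nonparametr. Stat.} 24, 2012.
\bibitem{JinCai} J. Jin and T. T. Cai. Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. \emph{J. Amer. Statist. Assoc.} 102, 2007.
\bibitem{KKLZ} A. Kalavasis, P. K. Kothari, S. Li and M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.
\bibitem{Kolm} A. N. Kolmogorov. On inequalities between the upper bounds of the successive derivatives of an arbitrary function on an infinite interval. \emph{Amer. Math. Soc. Translation} 4, 1949.
\bibitem{Koosis} P. Koosis. \emph{The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem{KG} S. Kotekal and C. Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
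\bibitem{Lepski} O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} 35, 1991.
\bibitem{LMY} I. Locatelli, A. Marazzi and V. J. Yohai. Robust accelerated failure time regression. \emph{Comput. Statist. Data Anal.} 55, 2011.
\bibitem{RR} J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 1997.
\bibitem{SBY} M. Salibian-Barrera and V. J. Yohai. High breakdown point robust regression with censored data. \emph{Ann. Statist.} 36, 2008.
\bibitem{SD} G. A. Satten and S. Datta. The Kaplan--Meier estimator as an inverse-probability-of-censoring weighted average. \emph{Amer. Statist.} 55, 2001.
\bibitem{SheOwen} Y. She and A. B. Owen. Outlier detection using nonconvex penalized regression. \emph{J. Amer. Statist. Assoc.} 106, 2011.
\bibitem{Stute} W. Stute. Consistent estimation under random censorship when covariables are present. \emph{J. Multivariate Anal.} 45, 1993.
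\bibitem{Tsiatis} A. Tsiatis. A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} 72, 1975.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\end{document}
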